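\documentclass[conference]{IEEEtran}
\usepackage{amsmath,amssymb,amsthm,cite}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}{Lemma}[section]

\newcommand{\G}{\mathbf{G}}
\newcommand{\Ent}{\mathsf{H}}
\newcommand{\Unif}{\operatorname{Unif}}

\begin{document}
\title{Nested Polar Codes Reach Both Shannon Limits over Every Finite Abelian Group: A Short Proof}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
A short, self-contained proof is given of the theorem of Sahebi and Pradhan that nested polar codes attain the rate-distortion function of every memoryless source and the capacity of every memoryless channel with finite alphabets. The codes use Ar{\i}kan's kernel over any Abelian group structure on the reconstruction or input alphabet. No polarization theorem is assumed. Multilevel polarization is derived from one inequality between a Bhattacharyya parameter and a one-step change in entropy.
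\end{abstract}

\section{Introduction}
Ar{\i}kan's polar codes \cite{Arikan} attain the symmetric capacity of binary-input channels, and Korada and Urbanke \cite{KU} proved the corresponding result for lossy compression. The Shannon limits call for non-uniform code symbols. These can be produced by enlarging the alphabet \cite{STA} or, as Honda and Yamamoto \cite{HY} did for binary codes, by source polarization \cite{ArikanSource}. Sahebi and Pradhan \cite{SP} showed that both limits are reached by nested polar codes with the original kernel, over any Abelian group structure on the given finite alphabet. This paper gives a simpler proof of their theorem.

Most of the difficulty lies in two results that \cite{SP} imports: multilevel polarization \cite{SPmulti} (see also \cite{PB}) and a total variation estimate \cite{SPsource}. The proofs of multilevel polarization in \cite{SPmulti,NR} attach an information process to each subgroup, and reach the Bhattacharyya parameter $Z_d$ through the maximal subgroups of the group generated by $d$. The proof in \cite{NT} classifies approximate equality in an entropy inequality. The closest in spirit to ours is Nasser's \cite{Nasser}, which starts from the vanishing increments of a single martingale. It then uses compactness and continuity in a space of Blackwell measures, and it does not give the speed of convergence needed for coding.

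We replace these arguments by the inequality
\[
Z_d(1-Z_d)\le 2\sqrt{\Ent-\Ent^+},
\]
where $\Ent-\Ent^+$ is the entropy change in one polarization step (Lemma~\ref{lem:key}). Its proof takes a few lines, and we have not seen it elsewhere. It polarizes each $Z_d$ separately, so no quotient channel, maximal subgroup or reduction to prime alphabets is needed. We state the outcome as a single estimate: almost every synthesized symbol is, conditionally, very close to uniform on a coset. Both coding theorems follow from that estimate, with the encoder and decoder exchanging roles. The dither of \cite{SP} is not needed, nor is the auxiliary code used there for channel coding. Beyond elementary facts about entropy, the proof uses only bounded martingale convergence, the strong law of large numbers and Hoeffding's inequality.

The other ingredients have earlier sources, and we prove each in the form we need. The recursions and the triangle inequality for $Z_d$ are from \cite{STA}; see \cite{MT} for $Z_d$ in the source setting. Our parameter $L^H$ is a subgroup version of the total variation parameter used in \cite{ShuvalTal}. The passage from convergence to fast convergence is Tal's proof \cite{Tal} of the theorem of \cite{AT}. The telescoping estimate is from \cite{KU}. Polarizing with and without side information, and repeating the encoder's random choices at the decoder, are ideas of \cite{HY}. Deterministic decisions at low-entropy indices appear in \cite{CB}, and the comparison of two descriptions of one joint law is the method of \cite{YAG}.

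\section{Preliminaries}
\subsubsection{Source and Channel Models}
All alphabets are finite, and $\log$ is the natural logarithm. We write $v^i=(v_1,\dots,v_i)$. A memoryless source $(\mathcal X,\mathcal U,p_X,\rho)$ has a distortion function $\rho:\mathcal X\times\mathcal U\to[0,\infty)$, extended to blocks by averaging. A memoryless channel is written $(\mathcal X,\mathcal Y,W)$. The Shannon limits are
\[
R(D)=\min_{p_{U|X}:\,\mathbb E\rho(X,U)\le D} I(X;U),\quad C=\max_{p_X}I(X;Y),
\]
where $D$ is any level for which the constraint can be met.

\subsubsection{Achievability}
A pair $(R,D)$ is achievable if, for each $\epsilon>0$ and all large lengths, some deterministic code of rate at most $R+\epsilon$ exceeds distortion $D+\epsilon$ with probability at most $\epsilon$. For a channel, the requirements are rate at least $R-\epsilon$ and average error probability at most $\epsilon$.

It suffices to obtain failure probability $2^{-N^\beta}$, with $\beta>0$, at the lengths $N=2^n$. For a general length $\ell$, take $\sqrt\ell\le N<2\sqrt\ell$, use $\lfloor \ell/N\rfloor\le N$ blocks, and fill the remaining positions with a fixed symbol. Rate and distortion change by $o(1)$, and the probability that some block fails is at most $N2^{-N^\beta}$.

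\subsubsection{Nested Polar Codes}
Let $\G$ be an Abelian group of order $q$. The polar transform $G_N$ is the automorphism of $\G^N$ defined by $G_1=\mathrm{id}$ and
\begin{equation}\label{eq:transform}
v^{2N}G_{2N}=\big((v_{\rm odd}+v_{\rm even})G_N,\ v_{\rm even}G_N\big).
\end{equation}
For each index $i$ take subgroups $K_i\le H_i\le\G$. Let $M_i$ be a set of coset representatives of $K_i$ in $H_i$, and $T_i$ one of $H_i$ in $\G$, both containing $0$. At index $i$, each $g\in\G$ splits uniquely as
\[
g=[g]_K+[g]_M+[g]_T\in K_i+M_i+T_i .
\]
Fix frozen values $f_i\in K_i$. The \emph{outer code} consists of the words $(f^N+m^N+t^N)G_N$ with $m_i\in M_i$ and $t_i\in T_i$. The words with $m^N=0$ form the \emph{inner code}. Its shifts, indexed by the message $m^N$, partition the outer code. The rate is $\frac1N\sum_i\log(|H_i|/|K_i|)$. Up to a sign and a translation by the dither, this is the family of codes in \cite{SP}.

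\subsubsection{Pairs and Their Parameters}
A \emph{pair} $P$, also written $(U|Y)$, is the joint law of a symbol $U\in\G$ and side information $Y$. Let $\Ent(P)$ be the conditional entropy of $U$ given $Y$. Let $c(y)$ be a most likely value of $U$ given $Y=y$. Throughout, ties are broken by a fixed ordering of $\G$, and conditional laws given null events are taken to be uniform. Put $(\tau_d\varphi)(u,y)=\varphi(u+d,y)$. For $d\in\G$ and $H\le\G$, define
\begin{align*}
Z_d(P)&=\big\langle\sqrt P,\tau_d\sqrt P\big\rangle\in[0,1],\\
Z^H(P)&=\max_{d\notin H}Z_d(P)\qquad(\text{zero if }H=\G),\\
L^H(P)&=\max_{d\in H}\|P-\tau_dP\|_1,\\
\Delta_H(P)&=\mathbb E\,\big\|P(\cdot|Y)-\Unif(c(Y)+H)\big\|_1 .
\end{align*}
Norms and inner products use counting measure. The average $\bar P=|H|^{-1}\sum_{d\in H}\tau_dP$ is invariant under shifts by $H$ and satisfies $\|P-\bar P\|_1\le L^H(P)$. For any further variable $S$, the Cauchy--Schwarz inequality in the sum over its values gives
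\begin{equation}\label{eq:mono}
Z_d(U|Y,S)\le Z_d(U|Y).
\end{equation}

\subsubsection{The Polarization Process}
From independent copies $(U_1,Y_1)$ and $(U_2,Y_2)$ of $P$, form
\[
P^-=(U_1-U_2\,|\,Y_1,Y_2),\quad P^+=(U_2\,|\,Y_1,Y_2,U_1-U_2).
\]
The chain rule gives $\Ent(P^-)+\Ent(P^+)=2\Ent(P)$. Let $P_0=P$, and let $P_{n+1}$ be $P_n^-$ or $P_n^+$ according to independent fair signs.

Now take $N=2^n$ independent copies $(U^N,Y^N)$ of $P$, and define $V^N$ by $U^N=V^NG_N$. By \eqref{eq:transform}, doubling the length combines two independent such vectors $V',V''$ into $V_{2i-1}=V_i'-V_i''$ and $V_{2i}=V_i''$. By induction, $P_n$ is the pair $(V_i|V^{i-1},Y^N)$, up to relabeling of the side information. Here $i$ is uniform on $\{1,\dots,N\}$: the signs are the binary digits of $i-1$.

\section{The Lossy Source Coding Problem}
\begin{theorem}\label{thm:source}
Let $(\mathcal X,\mathcal U,p_X,\rho)$ be a memoryless source with finite alphabets, and give $\mathcal U$ any Abelian group structure. Fix $p_{U|X}$ with $\mathbb E\rho(X,U)\le D$, and fix $\epsilon>0$ and $0<\beta<\frac12$. There are nested polar codes of lengths $N=2^n$, with deterministic successive encoders and decoders, whose rates tend to $I(X;U)$ and whose distortion exceeds $D+\epsilon$ with probability at most $2^{-N^\beta}$ for large $N$. In particular, nested polar codes achieve $R(D)$.
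\end{theorem}

The first three subsections concern an arbitrary pair $P=(U|Y)$ and will also serve for channel coding.

\subsection{Definitions and Lemmas}
The parameter $Z^H$ measures uncertainty about the coset of $H$ containing $U$, and $L^H$ measures non-uniformity inside cosets. Each is at most squared by one sign and grows by a bounded factor under the other.

\begin{lemma}\label{lem:step}
For every pair $P$, every $d\in\G$ and every $H\le\G$,
\begin{align}
Z_d(P^+)&=Z_d(P)^2, & Z_d(P^-)&\ge Z_d(P),\label{eq:Zd}\\
Z^H(P^+)&=Z^H(P)^2, & Z^H(P^-)&\le qZ^H(P),\label{eq:ZH}\\
L^H(P^+)&\le 2L^H(P), & L^H(P^-)&\le L^H(P)^2.\label{eq:LH}
\end{align}
\end{lemma}
\begin{IEEEproof}
In the coordinates $(u_1,y_1,u_2,y_2)$, the laws $P^+$ and $\tau_dP^+$ are $P\otimes P$ and $\tau_dP\otimes\tau_dP$. This gives the left column.

Adding $U_2$ to the side information of $P^-$ gives a pair with parameter $Z_d(P)$, so \eqref{eq:mono} completes \eqref{eq:Zd}. Next, $P^-=P\star P$, where
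\[
(\varphi\star\psi)(s,y_1,y_2)=\sum_u\varphi(s+u,y_1)\,\psi(u,y_2).
\]
Pointwise, $\sqrt{P^-}\le\sqrt P\star\sqrt P$. Expanding the inner product therefore gives
\[
Z_d(P^-)\le\sum_{e\in\G}Z_{d+e}(P)\,Z_e(P).
\]
If $d\notin H$, then $e$ or $d+e$ lies outside $H$, which completes \eqref{eq:ZH}. If $d\in H$, then $(\tau_dP)\star\bar P=P\star\tau_{-d}\bar P=P\star\bar P$, and hence
\[
P^--\tau_dP^-=(P-\tau_dP)\star(P-\bar P).
\]
Since $\|\varphi\star\psi\|_1\le\|\varphi\|_1\|\psi\|_1$, this completes \eqref{eq:LH}.
\end{IEEEproof}

The plus step squares $Z_d$ merely by adding side information. If little information is added, $Z_d$ can hardly move, so it must be near $0$ or $1$.

\begin{lemma}\label{lem:key}
For every pair $P$ and every $d\in\G$,
\[
Z_d(P)\big(1-Z_d(P)\big)\le2\sqrt{\Ent(P)-\Ent(P^+)}.
\]
\end{lemma}
\begin{IEEEproof}
Write $P^+=(U_2|Y_2,S)$ with $S=(Y_1,U_1-U_2)$, and let
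\[
\tilde P(u,y,s)=P(u,y)\Pr(S=s\,|\,Y_2=y).
\]
The last factor does not involve $u$, so $Z_d(\tilde P)=Z_d(P)$. Consider the unit vectors $\varphi=\sqrt{\tilde P}$ and $\psi=\sqrt{P^+}$. From $\log t\ge2(1-t^{-1/2})$,
\begin{align*}
\Ent(P)-\Ent(P^+)&=I(U_2;S|Y_2)=\sum P^+\log(P^+/\tilde P)\\
&\ge2-2\langle\varphi,\psi\rangle=\|\varphi-\psi\|_2^2 .
\end{align*}
By \eqref{eq:Zd}, and because $\tau_d$ is an isometry,
\begin{align*}
Z_d(P)-Z_d(P)^2&=\langle\varphi,\tau_d\varphi\rangle-\langle\psi,\tau_d\psi\rangle\\
&=\langle\varphi-\psi,\tau_d\varphi\rangle+\langle\psi,\tau_d(\varphi-\psi)\rangle,
\end{align*}
which is at most $2\|\varphi-\psi\|_2$.
\end{IEEEproof}

\subsection{Polarization to Cosets}
\begin{lemma}\label{lem:polar}
Let $0<\gamma<\frac12$. Almost surely, the set $H=\{d:Z_d(P_n)\to1\}$ is a subgroup of $\G$, and $\Delta_H(P_n)\le2^{-2^{\gamma n}}$ for all large $n$.
\end{lemma}
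\begin{IEEEproof}
Almost surely, the bounded martingale $\Ent(P_n)$ converges and each sign has limiting frequency $\frac12$. Fix a sign sequence with these two properties.

\emph{The subgroup.} For either sign, $|\Ent(P_{n+1})-\Ent(P_n)|=\Ent(P_n)-\Ent(P_n^+)$. By Lemma~\ref{lem:key}, the sequence $z_n=Z_d(P_n)$ therefore satisfies $z_n(1-z_n)\to0$. It cannot jump from near $1$ to near $0$, because $z_{n+1}\ge z_n^2$ by \eqref{eq:Zd}. So it tends to $0$ or to $1$, and thus $Z^H(P_n)\to0$. The quantity
\[
\|\sqrt P-\tau_d\sqrt P\|_2=\sqrt{2-2Z_d(P)}
\]
vanishes at $d=0$ and is subadditive in $d$, so $H$ is a subgroup of the finite group $\G$. By Cauchy--Schwarz, the same quantity is at least $\frac12\|P-\tau_dP\|_1$. Thus $L^H(P_n)\to0$ as well.

\emph{The speed.} Let $\xi_n$ be either $Z^H(P_n)$ or $L^H(P_n)$. By Lemma~\ref{lem:step}, $\xi_{n+1}\le\xi_n^2$ for one sign and $\xi_{n+1}\le2q\xi_n$ for the other. Choose $\theta<1$ with $2\theta>4^\gamma$. Since $\xi_n\to0$, from some point on $\xi_n\le\frac12$ and $2q\xi_n\le\xi_n^\theta$. Each later step multiplies $-\log_2\xi_n\in[1,\infty]$ by at least $2$ or at least $\theta$, according to its sign. Hence
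\[
-\log_2\xi_n\ge(2\theta)^{n/2}\,2^{-o(n)},
\]
and so $\xi_n=o(2^{-2^{\gamma n}})$.

\emph{The coset.} It now suffices to show that every pair satisfies $\Delta_H\le L^H+2qZ^H$. The law $\bar P(\cdot|y)$ is constant on each coset of $H$ and gives it the same mass as $P(\cdot|y)$ does. Its distance from $\Unif(c(y)+H)$ is twice the mass outside that coset. Therefore
\[
\Delta_H(P)\le\|P-\bar P\|_1+2\sum_{d\notin H}\sum_yP(c(y)+d,y).
\]
The first term is at most $L^H(P)$. The inner sum is at most $Z_d(P)$, since the choice of $c(y)$ gives $P(c(y)+d,y)\le\sqrt{P(c(y),y)P(c(y)+d,y)}$.
\end{IEEEproof}

\subsection{The Code and Two Successive Rules}\label{sec:code}
Fix $\gamma\in(\beta,\frac12)$ and put $\delta=2^{-N^\gamma}$, so that $N\delta=o(2^{-N^\beta})$.

\begin{lemma}\label{lem:nest}
There are an index set $J$ with $|J|=o(N)$ and subgroups $K_i\le H_i$ for $i\notin J$ such that
\begin{equation}\label{eq:good}
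\Delta_{K_i}(V_i|V^{i-1},Y^N)\le\delta,\qquad\Delta_{H_i}(V_i|V^{i-1})\le\delta,
\end{equation}
and $\frac1N\sum_{i\notin J}\log(|H_i|/|K_i|)\to I(U;Y)$.
\end{lemma}
\begin{IEEEproof}
Let $J$ be the set of indices at which no nested subgroups satisfy \eqref{eq:good}. Apply Lemma~\ref{lem:polar}, with the same signs, to $(U|Y)$ and to $U$ with constant side information. Call the resulting subgroups $K$ and $H$. By \eqref{eq:mono}, $K\le H$. So, almost surely, the random index lies outside $J$ for all large $n$. Its probability $|J|/N$ of lying in $J$ therefore tends to $0$.

Entropy is bounded and uniformly continuous on the laws on $\G$. By \eqref{eq:good} and Markov's inequality, uniformly in $i\notin J$,
\begin{align*}
\Ent(V_i|V^{i-1})&=\log|H_i|+o(1),\\
\Ent(V_i|V^{i-1},Y^N)&=\log|K_i|+o(1).
\end{align*}
Summed over all $i$, the left sides differ by $I(V^N;Y^N)=NI(U;Y)$. The indices in $J$ contribute $o(N)$.
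\end{IEEEproof}

Let $a_i$ be the most likely value of $V_i$ given $(v^{i-1},y^N)$, and $b_i$ its most likely value given $v^{i-1}$ alone. To \emph{draw} from a law $\mu$ using $\omega\in[0,1)$, cut $[0,1)$ into consecutive intervals of lengths $\mu(g)$ and return the $g$ whose interval contains $\omega$. Each of the following rules builds $v^N$ in the order $i=1,\dots,N$.

\emph{Rule A} (with side information $y^N$). For $i\notin J$, set
\begin{equation}\label{eq:A}
v_i=f_i+[a_i]_M+[a_i]_T .
\end{equation}
For $i\in J$, draw $v_i$ from the law of $V_i$ given $(v^{i-1},y^N)$, using $\omega_i$.

\emph{Rule B} (with a message). For $i\notin J$, set
\begin{equation}\label{eq:B}
v_i=f_i+m_i+[b_i]_T .
\end{equation}
For $i\in J$, draw $v_i$ from the law of $V_i$ given $v^{i-1}$, using $\omega_i$.

Formula \eqref{eq:A} returns the only element of $a_i+K_i$ with first component $f_i$. Formula \eqref{eq:B} returns the only element of $b_i+H_i$ with first two components $f_i,m_i$. The outcomes of the two rules thus always lie, respectively, in
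\begin{align*}
\mathcal A&=\{(v^N,y^N):v_i\in a_i+K_i\text{ for all }i\notin J\},\\
\mathcal B&=\{v^N:v_i\in b_i+H_i\text{ for all }i\notin J\}.
\end{align*}
Take all $f_i\in K_i$, $m_i\in M_i$ and $\omega_i\in[0,1)$ independent and uniform, and independently take $y^N\sim p_Y^N$. Let $Q_A$ be the law of $(v^N,y^N)$ under Rule A, and $Q_B$ the law of $v^N$ under Rule B.

\begin{lemma}\label{lem:tv}
We have $\|p_{V^NY^N}-Q_A\|_1\le N\delta$ and $\|p_{V^N}-Q_B\|_1\le N\delta$. Consequently,
\[
p_{V^NY^N}(\mathcal A^c)\le N\delta,\qquad p_{V^N}(\mathcal B^c)\le N\delta .
\]
\end{lemma}
\begin{IEEEproof}
Let $p_i$ be the true law of $V_i$ given $(v^{i-1},y^N)$, and $r_i$ the law used by Rule A. Then $r_i=p_i$ for $i\in J$, and $r_i=\Unif(a_i+K_i)$ otherwise. Telescoping gives
\[
p_{V^NY^N}-Q_A=\sum_{i=1}^N p_Y^N\,p_1\cdots p_{i-1}(p_i-r_i)\,r_{i+1}\cdots r_N .
\]
The $i$th term vanishes if $i\in J$. Otherwise, summing out $v_N,\dots,v_{i+1}$ shows that its norm is $\Delta_{K_i}(V_i|V^{i-1},Y^N)\le\delta$. The same argument without $y^N$ applies to $Q_B$, because $f_i+m_i$ is uniform on $H_i$. Finally, $Q_A(\mathcal A)=Q_B(\mathcal B)=1$.
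\end{IEEEproof}

\subsection{Source Coding: Proof of Theorem \ref{thm:source}}
\subsubsection{Encoding and Decoding}
Apply Section~\ref{sec:code} to the pair $(U|X)$. For $i\in J$ put $K_i=\{0\}$ and $H_i=\G$, so that these symbols belong to the message. By Lemma~\ref{lem:nest}, the rate tends to $I(X;U)$.

The encoder runs Rule A on the source word $x^N$ and sends $m_i=[v_i]_M$ for all $i$. The decoder builds $\hat v^N$ successively, using \eqref{eq:B} for $i\notin J$ and $\hat v_i=m_i$ for $i\in J$. Its reconstruction is $\hat v^NG_N$.

\subsubsection{Error Analysis}
If $v^N\in\mathcal B$, then $\hat v^N=v^N$ by induction on $i$. So the distortion can exceed $D+\epsilon$ only on the event
\[
\{v^N\notin\mathcal B\}\cup\{\rho(x^N,v^NG_N)>D+\epsilon\}.
\]
Under $p_{V^NX^N}$ this event has probability at most $N\delta+e^{-\Omega(N)}$, by Lemma~\ref{lem:tv} and Hoeffding's inequality for the independent variables $\rho(X_j,U_j)$. With the $f_i$ and $\omega_i$ random, the actual law of $(v^N,x^N)$ is $Q_A$, which adds at most $N\delta$. The $f_i$ and $\omega_i$ are independent of the source, so some fixed choice of them fails with probability at most $2N\delta+e^{-\Omega(N)}$. This is below $2^{-N^\beta}$ for large $N$. An optimal $p_{U|X}$ gives the rate $R(D)$. \hfill\IEEEQED

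\section{The Channel Coding Problem}
\begin{theorem}\label{thm:channel}
Let $(\mathcal X,\mathcal Y,W)$ be a memoryless channel with finite alphabets, and give $\mathcal X$ any Abelian group structure. Fix $p_X$ and $0<\beta<\frac12$. There are nested polar codes of lengths $N=2^n$, with deterministic successive encoders and decoders, whose rates tend to $I(X;Y)$ and whose average error probability is at most $2^{-N^\beta}$ for large $N$. In particular, nested polar codes achieve $C$.
\end{theorem}

The proof exchanges the two rules.

\subsection{Encoding and Decoding}
Apply Section~\ref{sec:code} to the pair $(X|Y)$. For $i\in J$ put $K_i=H_i=\{0\}$, so that these symbols are free in the inner code and carry no message. By Lemma~\ref{lem:nest}, the rate tends to $I(X;Y)$.

The encoder runs Rule B on the message and transmits $v^NG_N$. The decoder builds $\hat v^N$ successively. For $i\notin J$ it uses \eqref{eq:A} with $(\hat v^{i-1},y^N)$. For $i\in J$ it repeats the draw of Rule B, with $\hat v^{i-1}$ and the same $\omega_i$. It outputs $\hat m_i=[\hat v_i]_M$ for all $i$.

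\subsection{Error Analysis}
Suppose that $(v^N,y^N)\in\mathcal A$ and $\hat v^{i-1}=v^{i-1}$. For $i\in J$, the decoder performs the encoder's own computation. For $i\notin J$, we have $v_i\in a_i+K_i$ and $[v_i]_K=f_i$, so \eqref{eq:A} returns $v_i$. By induction, decoding is correct on $\mathcal A$.

With a uniform message and random $f_i$ and $\omega_i$, the law of $(v^N,y^N)$ is $Q_B(v^N)W^N(y^N|v^NG_N)$. Replacing $Q_B$ by $p_{V^N}$ turns it into $p_{V^NY^N}$. By Lemma~\ref{lem:tv}, the error probability is therefore at most
\[
\|Q_B-p_{V^N}\|_1+p_{V^NY^N}(\mathcal A^c)\le2N\delta .
\]
The $f_i$ and $\omega_i$ are independent of the message, so some fixed choice of them meets this bound. It is below $2^{-N^\beta}$ for large $N$. An optimal $p_X$ gives the rate $C$. \hfill\IEEEQED

\medskip
\emph{Remark.} Every encoder and decoder above computes its conditional laws by the successive cancellation recursion of \cite{Arikan}, which takes $O(N\log N)$ arithmetic operations for fixed $q$. The fixed values of $f_i$ and $\omega_i$ come from averaging, and no claim is made about the cost of constructing the code.

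\end{document}
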